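\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE The Limits of Partnership in the Prisoner's Dilemma with an Outside Option \vspace{0.7cm}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Individuals who are free to live alone form partnerships only if they expect to survive long enough. We study the critical survival probability for Nash equilibrium in the iterated prisoner's dilemma with irreversible break-up, when all strategies are allowed and living alone pays more than mutual defection but less than mutual cooperation. Finite mixtures of pure strategies extend the range no further than conditional cooperation or taking turns. For some payoffs, however, randomizing players tolerate a higher mortality. The gain is always less than a factor of $3/2$, and this constant is the best possible. For the payoffs $5,3,1,0$ the critical curve has a transcendental exponent, so it lies on no algebraic curve.

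\section*{Introduction}

Khodarinova and Webb \cite{KW} studied an iterated prisoner's dilemma in which either player may end the partnership for good. Using three or four strategies, they found that a polymorphic population can be stable at survival probabilities too low to support conditional cooperation by itself. Later work on games with such an exit has dealt with the threshold for permanent mutual cooperation \cite{FY}, with laboratory behaviour \cite{WW} and with the control of payoffs by one player \cite{K}.

In this paper we ask how far polymorphism can lower the survival probability needed for social life, when both residents and invaders may use any strategy. We give a necessary and sufficient condition for partnerships to occur in equilibrium. From it we derive a lower bound on the survival probability, a family of games which approaches the bound, and the shape of the critical curve at the point where randomization first helps. The longer proofs are in the appendices.

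\section*{The Model}

The game is that of \cite{KW}. In each round both players first choose whether to associate or to break up. If both associate they play a prisoner's dilemma, with actions $C$ and $D$ and payoffs $t>r>p>s\geq0$. Otherwise each receives $z$ in that round and in every later one. All actions are observed, and there is no shared randomizing device. The players survive to the next round with probability $\beta\in(0,1)$, and we call $1-\beta$ the mortality. We assume throughout that
\[
p<z<r .
\]
We measure payoffs relative to a solitary life. Breaking up is then worth $0$, and the payoffs in the dilemma are
\[
T=t-z,\quad R=r-z,\quad P=p-z,\quad S=s-z,\qquad T>R>0>P>S .
\]

A population is a probability distribution on the set of all pure strategies. We use three terms.

\begin{itemize}
\item A population is an \emph{equilibrium} if no strategy earns more against it than the population mean. Under the replicator dynamics \cite{TJ} this says that no rare mutant has a positive growth rate.
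\item It is \emph{social} if a positive proportion of its members associate in the first round.
\item It is \emph{finite} if it is a mixture of finitely many pure strategies.
\end{itemize}

\noindent In a game with perfect recall, distributions on pure strategies are equivalent to strategies which randomize move by move (Kuhn's theorem; see \cite{A} for infinite games). An equilibrium is therefore the same thing as a symmetric Nash equilibrium between randomizing players.

\section*{Finite Polymorphisms}

We begin with an elementary benchmark. Denote
\begin{equation}
\beta_0=\frac{\min\{t-r,\;z-s\}}{t-z},\qquad\text{so that}\qquad(1-\beta_0)T=\max\{R,\;T+S\}. \label{b0}
\end{equation}

\begin{theorem}
A finite social equilibrium exists if and only if $\beta\geq\beta_0$.
\end{theorem}

We need a way for identical players to take different roles (compare \cite{Bh}). Suppose that the two-player game has a Nash equilibrium with payoffs $(h,\ell)$, where $S+\beta h\geq0$. Precede it by the following \emph{opening round}. Both players associate, and each cooperates with probability $y$. If their actions agree they break up. If not, they continue, and the one who cooperated takes the role worth $h$. There is a $y\in(0,1)$ for which the two actions pay equally,
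\[
yR+(1-y)(S+\beta h)=y(T+\beta\ell)+(1-y)P,
\]
and this payoff is positive. The result is a social equilibrium.

\begin{proof}[Proof of theorem 1]
If $\beta T\geq T-R$, then cooperating and breaking up after any defection is an equilibrium. If $\beta T\geq-S$, let the players take turns to be the sole cooperator, breaking up after any deviation. The current cooperator has payoff $\ell=(S+\beta T)/(1-\beta^2)\geq0$, and the defector has $h=T+\beta\ell$. Neither gains by deviating, and $S+\beta h=\ell$. The opening round gives a social equilibrium with two pure strategies.

Now let $\beta<\beta_0$ and consider a finite equilibrium. It produces finitely many plays, so from some round onwards the history determines the rest of the play. At each point of such a continuation both players expect at least $0$, and a player whose partner is about to cooperate expects at least $T$. By (\ref{b0}) the sum of the payoffs is less than $2T$, so mutual cooperation does not occur. The sum is then less than $T$, so nobody cooperates. Since $P<0$, the players must break up at once.

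Partnerships therefore have bounded length. If any are formed, consider the last round in which the dilemma is played with positive probability. Both players defect in that round and receive $P<0$, so they would do better to break up.
\end{proof}

\section*{Introducing randomizing players}

Let $\beta<\beta_0$ and put $g=-S/\beta$, so that $g>T$. Consider partnerships with a \emph{leader}, whose expected payoff is $h$, and a \emph{follower}, whose expected payoff is $\ell$. The follower cooperates. The leader cooperates with probability $x$ and remains the leader, or defects and becomes the follower.

We call a non-empty compact set $K\subset[g,\infty)\times[0,\infty)$ \emph{sustainable} if each state $(h,\ell)\in K$ has a probability $x\in[0,1)$, a $C$-successor $(h_C,\ell_C)\in K$ and a $D$-successor $(h_D,\ell_D)\in K$ such that
\begin{align}
h&\leq T+\beta\ell_D, \label{sa}\\
h&\leq R+\beta h_C\quad\text{if }x>0, \label{sb}\\
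\max\{\ell,\;xT+(1-x)P\}&\leq V:=x(R+\beta\ell_C)+(1-x)(S+\beta h_D). \label{sc}
\end{align}
The $C$-successor plays no part when $x=0$. These partnerships decide the question for all strategies (see appendix A).

\begin{theorem}
For $\beta<\beta_0$, a social equilibrium exists if and only if there is a sustainable set. In that case the set can be chosen so that $\beta\ell<-P$ in every state.
\end{theorem}

A sustainable set remains sustainable when $\beta$ increases towards $\beta_0$. Hence there is a critical value $\beta_*\leq\beta_0$ such that social equilibria exist for $\beta>\beta_*$ and do not exist for $\beta<\beta_*$.

Table 1 gives an example with three states. In it
\[
g'=\frac{g-R}{\beta},\qquad\ell_1=\frac{g-T}{\beta},\qquad\ell_2=\frac{g'-T}{\beta},
\]
so that $g'>g$ and $\ell_2>\ell_1>0$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
State & $(h,\ell)$ & $x$ & $C$-successor & $D$-successor\\ \hline
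1 & $(g,\ell_1)$ & $\ell_1/R$ & 3 & 1\\
2 & $(g,\ell_2)$ & $\ell_2/R$ & 3 & 1\\
3 & $(g',0)$ & $0$ & -- & 2\\ \hline
\end{tabular}

\smallskip
Table 1. Taking turns with an occasional round of mutual cooperation.
\end{center}

\noindent Conditions (\ref{sa}) and (\ref{sb}) hold with equality, and $V=xR=\ell$ in each state. The set is therefore sustainable provided that
\begin{equation}
\ell_2\leq\frac{-PR}{T-R-P}. \label{three}
\end{equation}
For example, take $(t,r,p,s)=(5,3,1,0)$, $z=2$ and $\beta=13/20$. Then $\ell_2=660/2197<1/3$, so (\ref{three}) holds although $\beta<\beta_0=2/3$. There is a social equilibrium, but no finite one.

The next result determines the largest possible size of this effect, and the dilemmas in which it occurs (see appendix B).

\begin{theorem}
\textup{(i)} For every prisoner's dilemma and every $z\in(p,r)$,
\[
1-\beta_*<\tfrac32\,(1-\beta_0).
\]

\textup{(ii)} The constant $\frac32$ cannot be replaced by any smaller constant valid for all such games.

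\textup{(iii)} There is a $z\in(p,r)$ with $\beta_*<\beta_0$ if and only if $r+p<t+s<2r$.
\end{theorem}

We now fix the values $(t,r,p,s)=(5,3,1,0)$ used in \cite{KW}, for which $\beta_0=\min\{2,z\}/(5-z)$. Denote
\[
z_c=\frac{135-5\sqrt{33}}{58}\approx1.8324,\qquad\beta_c=\beta_0(z_c)=\frac{15-\sqrt{33}}{16}\approx0.5785,
\]
\[
\nu=1+\frac{\ln\beta_c^2}{\ln(8\beta_c^2/9)}\approx1.903 .
\]
The following is proved in appendix C.

\begin{theorem}
Let $(t,r,p,s)=(5,3,1,0)$.

\textup{(i)} If $1<z\leq z_c$ or $7/3\leq z<3$, then $\beta_*=\beta_0$.

\textup{(ii)} If $z_c<z\leq2.1$, then $\beta_*<\beta_0$.

\textup{(iii)} There are constants $k_1,k_2>0$ such that, for all $z>z_c$ close enough to $z_c$,
\[
k_1(z-z_c)^{\nu}\leq\beta_0(z)-\beta_*(z)\leq k_2(z-z_c)^{\nu}.
\]

\textup{(iv)} The number $\nu$ is transcendental, and no non-zero polynomial in $z$ and $\beta$ vanishes on the graph of $\beta_*$.
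\end{theorem}

\section*{Discussion}

The stable polymorphism of \cite{KW} occurs in their region VI, where $\beta(5-z)<2$. Theorem 4 shows that for $z\geq7/3$ this region contains no social equilibrium at all once every invader is allowed. This includes their example $z=2.5$, $\beta=0.75$. On the other hand, the point $z=2$, $\beta=0.65$ also lies in region VI. There social life is possible, but only with infinitely many pure strategies. The ten regions of \cite{KW} are separated by a few algebraic curves, and theorem 4(iv) shows that the full game has no diagram of that kind.

The closest later work that we know is that of Fujiwara-Greve and Yasuda \cite{FY}. They showed that a fixed outside option above $p$ raises the discount factor needed for repeated mutual cooperation, and that a fluctuating option can lower it again. Our option is fixed and our results cover every pattern of play. Models in which separated players find new partners \cite{FO,IIV} are different, because the value of leaving then depends on the population.

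For the ordinary iterated dilemma, equilibrium payoffs were studied as a function of the discount factor by Stahl \cite{S}, and Mailath, Obara and Sekiguchi \cite{MOS} showed that this dependence can be very irregular. However, randomization does not lower the threshold for cooperation in that game. To see this, measure payoffs from $p$. Let $M$ be the largest sum of equilibrium payoffs, attained with initial cooperation probabilities $x$ and $y$. Each player could always defect, so $M\geq(x+y)T$, while
\[
(1-\beta)M\leq2xyR+(x+y-2xy)(T+S)\leq(x+y)\max\{R,T+S\}.
\]
Thus either $M=0$ and nobody ever cooperates, or $\beta\geq\beta_0$. The gain in theorem 3 is due to the outside option. Because $P<0$, a follower who is just willing to stay strictly prefers staying to cheating. This leaves room for the leader to cooperate occasionally without creating too much temptation.

Several of our methods are borrowed. Sustainable sets are a special form of the self-generating sets of Abreu, Pearce and Stacchetti \cite{APS}, whose method was developed for mixed strategies in \cite{BS}. The curved frontier in appendix B adapts an idea of Fudenberg, Levine and Maskin \cite{FLM}, and the bookkeeping resembles the trading of favours in \cite{M}.

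Two questions remain open. We have not located the boundary between $\beta_*<\beta_0$ and $\beta_*=\beta_0$ within $2.1<z<7/3$. Also, our populations are Nash equilibria, and we do not claim that they resist mutants which initially earn exactly the mean. Our lower bounds on $\beta$ do apply to every notion of stability that implies equilibrium.

\section*{Appendix A}

Here we prove theorem 2. Since $\beta<\beta_0$, we have $R<(1-\beta)T$ and $S<-\beta T$.

\medskip\noindent\emph{Sufficiency.} Let $K$ be sustainable. Let $K'$ consist of the pairs $(h,\ell)$ with $g\leq h\leq\hat h$ and $0\leq\ell\leq\hat\ell$ for some $(\hat h,\hat\ell)\in K$. We give each such pair successors in $K'$ which deliver its payoffs exactly. Hats denote the data of $(\hat h,\hat\ell)$. Put
\[
\ell_D=\frac{h-T}{\beta}\in[0,\hat\ell_D],\qquad v(x)=x(R+\beta\hat\ell_C)+(1-x)(S+\beta\hat h_D).
\]
If $\ell\leq v(0)$, take $x=0$ and $h_D=(\ell-S)/\beta\in[g,\hat h_D]$. Otherwise choose $x\in(0,\hat x]$ with $v(x)=\ell$, and take $h_D=\hat h_D$, $\ell_C=\hat\ell_C$ and $h_C=(h-R)/\beta\in[h,\hat h_C]$. The linear inequality $xT+(1-x)P\leq v(x)$ holds at $0$ and at $\hat x$, and hence between them. In both cases (\ref{sa}) and (\ref{sb}) become equalities, and $V=\ell\geq xT+(1-x)P$.

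Let the leader and follower play according to these states, both breaking up after any action of probability zero. As $K'$ is bounded, their payoffs are $h$ and $\ell$. Neither gains by breaking up. A follower who defects gets $xT+(1-x)P\leq\ell$. The leader is indifferent if $x>0$, and would get $R<h$ by cooperating if $x=0$. No single deviation pays, so by discounting no deviation pays. Since $S+\beta h\geq0$, the opening round gives a social equilibrium.

\medskip\noindent\emph{Necessity.} Let $E$ be the set of payoff pairs of those Nash equilibria, symmetric or not, in which both players surely associate in the first round. It is symmetric and contained in $[0,\infty)^2$. It is compact, because payoffs are continuous in the product topology on randomizing strategies.

If both players associate with positive probability in some Nash equilibrium, then conditioning on this event gives an equilibrium with payoffs in $E$. So $E$ is non-empty when a social equilibrium exists, and every Nash payoff pair is then bounded above by an element of $E$.

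Take $u\in E$, with first-round cooperation probabilities $x$ for player 1 and $y$ for player 2. Play after any outcome of positive probability is again a Nash equilibrium. Hence there are $w^{CC},w^{CD},w^{DC},w^{DD}\in E$, with player 1's action written first, such that
\begin{align}
u_1&\leq y(R+\beta w_1^{CC})+(1-y)(S+\beta w_1^{CD})\quad\text{if }x>0, \label{eC}\\
u_1&\leq y(T+\beta w_1^{DC})+(1-y)(P+\beta w_1^{DD})\quad\text{if }x<1. \label{eD}
\end{align}
Since a player can defect and then leave, we also have
\begin{equation}
u_1\geq yT+(1-y)P. \label{eI}
\end{equation}
The corresponding inequalities hold for player 2. Moreover $u_1+u_2<2T$ by (\ref{b0}). Let $A=\max_Eu_1$. We show that $K=\{u\in E:u_1\geq g\}$ is sustainable.

\emph{Step 1: $K$ is non-empty.} Take $u$ with $u_1=A$ and suppose that $x>0$. By (\ref{eC}), $A\leq yR+(1-y)S+\beta A$, which gives $A<yT$. Combined with (\ref{eI}), the same inequality gives $\beta A\geq y(T-R)\geq\beta yT$. This is a contradiction, so $x=0$.

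As $P+\beta A<A$, (\ref{eD}) gives $y>0$ and $A\leq T+\beta w_1^{DC}$. For player 2, (\ref{eC}) gives $0\leq S+\beta w_2^{DC}$. Thus $Z^*=(w_2^{DC},w_1^{DC})$ belongs to $K$. With $B=\max_Ku_2<T$ we obtain
\begin{equation}
A\leq T+\beta B,\qquad S+\beta A<\beta^2B<T. \label{AB}
\end{equation}

\emph{Step 2: the $C$-successor.} Let $u\in K$. Then $x<1$, since otherwise $u_2\geq T$ and $u_1+u_2>2T$. If $x>0$, then (\ref{eC}) and (\ref{AB}) give $y>0$ and $u_1\leq R+\beta w_1^{CC}$. It follows that $w_1^{CC}>u_1$. So $w^{CC}\in K$, and it satisfies (\ref{sb}).

\emph{Step 3: $\beta B<-P$.} Take $u\in K$ with $u_2=B$. If $y=0$, then $x=0$ by step 2, and (\ref{eD}) shows that $w^{DD}\in K$. Then $B\leq P+\beta B$, which is impossible. Hence $y>0$, and (\ref{eC}) for player 2, with (\ref{AB}) and step 2, gives
\[
B<x\bigl((1-\beta)T+\beta B\bigr)+(1-x)\beta^2B .
\]
Equivalently, $(1-x)(1+\beta)B<x(T-B)$. But (\ref{eI}) for player 2 says that $x(T-B)\leq(1-x)(B-P)$. Therefore $\beta B<-P$.

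\emph{Step 4: the $D$-successor.} We now have $P+\beta A<P+T+\beta B<T$. For any $u\in K$, (\ref{eD}) therefore gives $y>0$ and $u_1\leq T+\beta w_1^{DC}$. Since $y>0$,
\[
xT+(1-x)P\leq u_2\leq x(R+\beta w_2^{CC})+(1-x)(S+\beta w_2^{DC}).
\]
If $w_2^{DC}\geq g$, the $D$-successor $(w_2^{DC},w_1^{DC})$ satisfies (\ref{sa}) and (\ref{sc}). If not, we use $Z^*$. Its first coordinate exceeds $w_2^{DC}$ and its second is at least $(A-T)/\beta$, so (\ref{sa}) and (\ref{sc}) again hold. \qed

\section*{Appendix B}

Here we prove theorem 3.

\medskip\noindent\emph{Parts (i) and (iii).} Denote
\[
W(x)=2Rx+(1-x)(T+S),\qquad x_0=\frac{-P}{T-P}.
\]
Let $\beta<\beta_0$, and take a state which maximizes $h+\ell$ in a sustainable set. From (\ref{sa})--(\ref{sc}),
\[
h+V\leq W(x)+\beta(h+\ell)\leq W(x)+\beta(h+V).
\]
Consequently
\[
1-\beta\leq\frac{W(x)}{T+\max\{0,\;xT+(1-x)P\}}.
\]
The right side is monotone on each of $[0,x_0]$ and $[x_0,1]$. Its values at $0$ and $1$ are $(T+S)/T$ and $R/T$, both less than $1-\beta$. So its value at $x_0$ is at least $1-\beta$. We conclude that
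\begin{equation}
\beta_*<\beta_0\quad\Longrightarrow\quad\max\{R,T+S\}<(1-\beta_*)T\leq W(x_0). \label{bound}
\end{equation}
Suppose that $\beta_*<\beta_0$, since otherwise (i) is trivial. The inequality $W(x_0)>T+S$ means that $t+s<2r$. The inequality $W(x_0)>R$ means that
\begin{equation}
T(T+S)>R(T+P). \label{need}
\end{equation}
As $R(T+P)>T(R+P)$, this forces $t+s>r+p$. It also forces $T+P>0$, for otherwise $T(T+S)<T(T+P)\leq R(T+P)$. Thus $x_0<\frac12$, and
\[
W(x_0)\leq(1+x_0)\max\{R,T+S\}<\tfrac32(1-\beta_0)T.
\]
This proves (i) and the necessity in (iii).

Conversely, if $r+p<t+s<2r$, take $z=t+s-r\in(p,r)$. Then $\beta_0T=T-R=-S$. As $\beta\uparrow\beta_0$ we have $g,g'\to T$ and $\ell_2\to0$. So (\ref{three}) holds for some $\beta<\beta_0$.

\medskip\noindent\emph{Part (ii).} Fix $\theta\in(0,1]$. For small $d>0$ put $\rho=(2+\theta)d$ and
\[
(t,r,p,s)=(2,\;1+\rho,\;2\rho,\;\rho),\qquad z=1,\qquad\beta=1-(3+\theta)d .
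\]
Then $(1-\beta)/(1-\beta_0)=(3+\theta)/(2+\theta)$, which tends to $\frac32$ as $\theta\to0$. It is enough to find a sustainable set for all small $d$.

Write $h=1+de$ and $\ell=db$ with $b\geq0$. We use only $x=0$ and $x=x_0$, for which $xT+(1-x)P\leq0$. The condition $h\geq g$ and conditions (\ref{sa})--(\ref{sc}) become
\begin{gather*}
1\leq\beta e,\qquad e\leq\beta b_D,\qquad e+1\leq\beta e_C\ \text{ if }x>0,\\
b\leq x(2+\theta+\beta b_C)+(1-x)(\beta e_D-1).
\end{gather*}
As $d\to0$ we have $\beta\to1$ and $x_0\to\frac12$. So we need a compact set of pairs $(e,b)$, independent of $d$, on which the following hold with a uniform positive margin: $1<e<b_D$, and one of
\begin{align}
&b<e_D-1 &&(x=0), \label{plain}\\
&e+1<e_C\quad\text{and}\quad2b<1+\theta+b_C+e_D &&(x=x_0). \label{gen}
\end{align}

Let $n$ be large, $\tau=\theta/4$ and $\varphi(u)=\sqrt{169n^2-u^2}$. The function $\varphi$ is its own inverse. On $[5n,12n]$ it satisfies $\varphi'\geq\varphi'(12n)=-12/5$ and $\varphi''=O(1/n)$. Our pairs are
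\[
Z(u)=\bigl(u,\;\varphi(u)+1+\tau\bigr),\qquad5n+1\leq u\leq12n .
\]
The $D$-successor of $Z(u)$ is $Z(\varphi(u-1))=(\varphi(u-1),u+\tau)$. It belongs to the set because $\varphi(5n)=12n$ and $\varphi(12n-1)\geq5n+1$. Clearly $e\geq6$ and $b_D-e=\tau$.

If $u>12n-2$, then (\ref{plain}) holds with margin
\[
\varphi(u-1)-\varphi(u)-2-\tau=\tfrac25-\tau+O(1/n).
\]
If $u\leq12n-2$, take $Z(u+1+\tau)$ as the $C$-successor. The first inequality in (\ref{gen}) has margin $\tau$. The second has margin
\[
\theta-\tau+\varphi(u+1+\tau)+\varphi(u-1)-2\varphi(u)=\theta-\tau+\tau\varphi'(u)+O(1/n),
\]
which is at least $3\theta/20-O(1/n)$. We fix $n$ large enough that all the margins are uniformly positive, and then take $d$ small. \qed

\section*{Appendix C}

Here we prove theorem 4. For these payoffs (\ref{need}) reads $7-3z>0$, so $\beta_*=\beta_0$ when $z\geq7/3$. For $2\leq z\leq2.1$, the limit of (\ref{three}) as $\beta\uparrow\beta_0$ is
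\[
\frac{(z-2)(5-z)^3}{8}\leq\frac{(z-1)(3-z)}{z+1}.
\]
The left side is less than $0.305$ and the right side exceeds $0.319$. So $\beta_*<\beta_0$ on this interval.

From now on $1<z\leq2$ and $\beta<\beta_0=z/(5-z)$. Denote
\[
c=g-T=\frac{T(\beta_0-\beta)}{\beta},\qquad\delta=z-2+\beta^2\left(\tfrac73-z\right),\qquad\lambda=\frac{8\beta^2}{9},\qquad\mu=\frac{\ln\beta^2}{\ln\lambda}.
\]
Note that $\beta T=z-\beta c$. As $\beta\uparrow\beta_0$, $\delta$ increases to
\[
\delta_0(z)=-\frac{29z^2-135z+150}{3(5-z)^2}.
\]
This is negative on $(1,z_c)$, has a simple zero at $z_c$, and is positive on $(z_c,2]$.

\medskip\noindent\emph{The lower bound on $\beta_*$.} Suppose that $z\leq11/6$, a range which includes a neighbourhood of $z_c$. Then $\beta<11/19$. Let $K$ be a sustainable set with $\beta\ell<z-1\leq5/6$ in every state, as theorem 2 allows. Let $A$ and $B$ be the largest values of $h$ and $\ell$ on $K$, so that $A\leq T+\beta B<4$. Put
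\[
H=R+\beta A<A,\qquad\omega=H-T=\beta A-2 .
\]
Call a state \emph{high} if $h>H$. By (\ref{sb}), a high state has $x=0$.

\emph{Step 1: the $D$-successor of a high state is not high.} Let $(h_k,\ell_k)$ be a sequence of successive $D$-successors. If state $k+1$ is high, then (\ref{sa}) and (\ref{sc}) give
\begin{equation}
h_{k+2}-T\geq c+\frac{\ell_{k+1}}{\beta}\geq c+\frac{h_k-T}{\beta^2}. \label{grow}
\end{equation}
If two consecutive states were high, all later ones would be high and $h_k$ would be unbounded. This proves the claim. Since high states exist, it follows that $H\geq g$, that is $\omega\geq c>0$. It also follows that every high state has
\begin{equation}
\ell\leq S+\beta H=\beta(\omega-c)<\beta\omega. \label{low}
\end{equation}

\emph{Step 2: if $x>0$, the $C$-successor is high.} For any state write $q=\beta h_D$ and $m=\beta\ell_C$, taking $m=0$ if $x=0$. Then $1<q<44/19$ and $m<5/6$. Condition (\ref{sc}) gives $x\leq(q-1)/(q+1-m)$. Since $V=q-z+x(3+m-q)$ increases with $x$,
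\begin{equation}
\ell\leq1-z+\frac{4(q-1)}{q+1-m}. \label{Phi}
\end{equation}
The fraction increases with $q$ and $m$, so it is less than $600/283$. Hence $(1+\beta)B<B+z-1<600/283$, and
\[
\beta^2B<\frac{121}{570}\cdot\frac{600}{283}<\frac5{11},\qquad H\leq R+\beta T+\beta^2B<3+\frac5{11}<\frac2\beta .
\]
If $x>0$, then (\ref{sb}) gives $h_C>(T-R)/\beta=2/\beta$, and the claim follows.

\emph{Step 3: a recursion.} By step 2 and (\ref{low}), every state has $m\leq\beta^2\omega<1/5$. Also $(q-1)/(q+1)<2/5$ and $q+1-m>9/5$. Using these bounds and then concavity, we find
\[
\frac{4(q-1)}{q+1-m}\leq\frac{4(q-1)}{q+1}+m\leq\frac43+\frac89(q-2)+\beta^2\omega .
\]
Start a sequence of $D$-successors with $h_0=A$, and put $q_k=\beta h_k$. By (\ref{sa}), $q_k\leq z+\beta^2\ell_{k+1}$. Applying (\ref{Phi}) to state $k+1$ gives
\begin{equation}
q_k-2\leq\delta+\beta^4\omega+\lambda(q_{k+2}-2). \label{rec}
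\end{equation}
Here $\lambda<3/10$ and $\beta^4<1/8$. Since $q_2-2\leq q_0-2=\omega$, the case $k=0$ yields
\begin{equation}
0<c\leq\omega\leq2\delta<2\delta_0(z). \label{small}
\end{equation}
This is impossible for $z\leq z_c$, which completes the proof of (i).

\emph{Step 4: the exponent.} Let $z=z_c+\varepsilon$ with $\varepsilon>0$ small. By (\ref{small}), $c$, $\omega$ and $\delta$ are $O(\varepsilon)$. So $\beta=\beta_c+O(\varepsilon)$ and $\mu=\nu-1+O(\varepsilon)$.

If states $0,2,\dots,2j$ are high, then (\ref{grow}) and step 1 give $c\beta^{-2j}\leq h_{2j+1}-T\leq\omega$. Hence there is a least $N\geq0$ for which state $2N+2$ is not high, and
\[
c\leq2\delta\beta^{2N}=2\delta(\lambda^N)^\mu .
\]
For small $\varepsilon$ we have $q_{2N+2}\leq\beta H<z+\omega<1.9$. Iterating (\ref{rec}) therefore gives
\[
0<q_0-2\leq\frac{\delta+\beta^4\omega}{1-\lambda}-\frac{\lambda^{N+1}}{10}\leq2\delta-\frac{\lambda^{N+1}}{10}.
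\]
Thus $c\leq2\delta(20\delta/\lambda)^\mu=O(\varepsilon^{\nu+O(\varepsilon)})=O(\varepsilon^\nu)$, with absolute constants. Since $\beta_0-\beta<c$, this proves the right-hand inequality in (iii).

\medskip\noindent\emph{The construction.} Let $z_c<z\leq2$ and $\frac12<\beta<\beta_0$. We show that a sustainable set exists if, for some integer $N\geq0$,
\begin{equation}
3c\beta^{-2N}+\lambda^{N+1}\leq\delta. \label{suff}
\end{equation}
Put $e_0=c$ and $e_{j+1}=c+e_j/\beta^2$. Since $\beta<2/3$, we have $e_N\leq2c\beta^{-2N}<\delta\leq4/27$. Starting from $a_{N+1}=z$, define for $j=N,\dots,0$
\[
\xi_j=\frac{a_{j+1}-1}{a_{j+1}+1},\qquad b_j=1-z+4\xi_j,\qquad a_j=\beta T+\beta^2b_j .
\]
Then $b_N=(z-1)(3-z)/(z+1)\geq1/3$, so $\beta b_N>e_N\geq c$. It follows that $a_N>a_{N+1}$. The recursion is increasing, so $b_j\geq b_N$ for all $j$. The states in table 2 therefore have $h\geq g$ and $\ell\geq0$.

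\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
State & $(h,\ell)$ & $x$ & $C$-successor & $D$-successor\\ \hline
$U_j$, $0\leq j\leq N$ & $(T+\beta b_j,\;\beta(e_j-c))$ & $0$ & -- & $Y_j$\\
$Y_j$, $0\leq j<N$ & $(T+e_j,\;b_j)$ & $\xi_j$ & $U_0$ & $U_{j+1}$\\
$Y_N$ & $(T+e_N,\;b_N)$ & $\xi_N$ & $U_0$ & $Y_N$\\ \hline
\end{tabular}

\smallskip
Table 2. A sustainable set under condition (\ref{suff}).
\end{center}

Condition (\ref{sa}) holds with equality except at $Y_N$, where it reads $e_N\leq\beta b_N$. At $U_j$, condition (\ref{sc}) holds with $V=\ell$. At $Y_j$ it holds because $\beta h_D\geq a_{j+1}$, so that
\[
V\geq\xi_jR+(1-\xi_j)(S+a_{j+1})=b_j=\xi_jT+(1-\xi_j)P .
\]

It remains to check (\ref{sb}), which amounts to $e_N\leq a_0-2$. The recursion can be written as
\[
2-a_j=\psi(2-a_{j+1})-(\delta-\beta c),\qquad\psi(v)=\frac{3\lambda v}{3-v}.
\]
The function $\psi$ increases for $v<3$. Since $\lambda<2/3$, it satisfies $\psi\bigl(\frac{\alpha}{1+\alpha}\bigr)\leq\frac{\lambda\alpha}{1+\lambda\alpha}$ for $\alpha>0$. As $2-z<\frac12$ and $\delta>\beta c$, induction gives $2-a_{N+1-i}\leq\lambda^i/(1+\lambda^i)$. Keeping the term $\delta-\beta c$ in the last step and using (\ref{suff}), we obtain
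\[
a_0-2\geq\delta-\beta c-\lambda^{N+1}\geq2c\beta^{-2N}\geq e_N .
\]
So the set is sustainable.

For fixed $z\in(z_c,2]$, condition (\ref{suff}) holds if we first take $N$ large and then take $\beta$ close to $\beta_0$. This completes the proof of (ii).

Now let $z=z_c+\varepsilon$ and $\beta=\beta_0-k_1\varepsilon^\nu$, with $0<k_1\leq1$. Since $\nu>1$, $\delta=\delta_0(z)-O(\varepsilon^\nu)$ lies between two positive multiples of $\varepsilon$ when $\varepsilon$ is small. Take the least $N\geq0$ with $\lambda^{N+1}\leq\delta/2$. Then $\beta^{2N}=(\lambda^N)^\mu>(\delta/2)^\mu$, so (\ref{suff}) holds if
\[
3c\leq(\delta/2)^{1+\mu}.
\]
The left side is $O(k_1\varepsilon^\nu)$. As $\mu=\nu-1+O(\varepsilon)$, the right side is at least a fixed positive multiple of $\varepsilon^\nu$. A small enough $k_1$ therefore gives the left-hand inequality in (iii).

\medskip\noindent\emph{Part (iv).} If $\nu-1=j/k$ with integers $0<j<k$, then $\beta_c^{2(k-j)}=(8/9)^j$. The conjugate $(15+\sqrt{33})/16$ would satisfy the same equation, which is impossible because it exceeds $1$. So $\nu$ is irrational. By the Gelfond--Schneider theorem, a ratio of logarithms of positive algebraic numbers is either rational or transcendental. Hence $\nu$ is transcendental.

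Suppose that a non-zero polynomial vanishes on the graph of $\beta_*$. Since $\beta_0$ is a rational function of $z$ near $z_c$, we obtain a non-zero polynomial relation between $\varepsilon=z-z_c$ and $\Delta=\beta_0-\beta_*$. By (iii), the monomial $\varepsilon^i\Delta^j$ has exact order $\varepsilon^{i+j\nu}$ as $\varepsilon\downarrow0$. These exponents are all different, so one monomial dominates the rest and the relation cannot hold. \qed

\begin{thebibliography}{99}

\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. \textit{Econometrica} 58, 1041--1063.

\bibitem{A} R. J. Aumann (1964). Mixed and behavior strategies in infinite extensive games. In \textit{Advances in Game Theory}, Princeton University Press, 627--650.

\bibitem{BS} K. Berg and G. Schoenmakers (2017). Construction of subgame-perfect mixed-strategy equilibria in repeated games. \textit{Games} 8, 47.

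\bibitem{Bh} V. Bhaskar (2000). Egalitarianism and efficiency in repeated symmetric games. \textit{Games Econ. Behav.} 32, 247--262.

\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin (1994). The folk theorem with imperfect public information. \textit{Econometrica} 62, 997--1039.

\bibitem{FO} T. Fujiwara-Greve and M. Okuno-Fujiwara (2009). Voluntarily separable repeated prisoner's dilemma. \textit{Rev. Econ. Stud.} 76, 993--1021.

\bibitem{FY} T. Fujiwara-Greve and Y. Yasuda (2009). Cooperation in repeated prisoner's dilemma with outside options. Working paper, hdl:10535/6401.

\bibitem{IIV} S. S. Izquierdo, L. R. Izquierdo and M. van Veelen (2021). Repeated games with endogenous separation. Working paper, University of Valladolid.

\bibitem{K} A. Kangas (2026). Strategic exit and unilateral control. arXiv:2607.21898.

\bibitem{KW} L. A. Khodarinova and J. N. Webb (2004). Putting the prisoner's dilemma in context. arXiv:math/0406597.

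\bibitem{MOS} G. J. Mailath, I. Obara and T. Sekiguchi (2002). The maximum efficient equilibrium payoff in the repeated prisoners' dilemma. \textit{Games Econ. Behav.} 40, 99--122.

\bibitem{M} M. M\"obius (2001). Trading favors. Working paper, Harvard University.

\bibitem{S} D. O. Stahl (1991). The graph of prisoners' dilemma supergame payoffs as a function of the discount factor. \textit{Games Econ. Behav.} 3, 368--384.

\bibitem{TJ} P. D. Taylor and L. B. Jonker (1978). Evolutionarily stable strategies and game dynamics. \textit{Math. Biosci.} 40, 145--156.

\bibitem{WW} A. J. Wilson and H. Wu (2017). At-will relationships: how an option to walk away affects cooperation and efficiency. \textit{Games Econ. Behav.} 102, 487--507.

\end{thebibliography}

\end{document}
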